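# A tangent-plane proof of the convergence estimates for adaptive gradient methods with an inexact model of the objective

Claude

*Autonomous unpublished manuscript*

## Introduction

A gradient method needs only a local model of the objective function, and this model may be inexact. The error can come from the data, or it can be introduced deliberately so that a non-smooth problem may be treated as a smooth one. This point of view underlies the inexact oracle of [5], the universal methods of [6] and the $(\delta,L)$-model of [3]. It is also compatible with relative smoothness [7, 8], where a Bregman divergence takes the place of the squared norm.

F. S. Stonyakin [1] studied models with a variable error $\Delta\|y-x\|$, and methods that tune $L$, $\Delta$ and $\delta$ together. We take as the main result of that paper its Theorem 1.1, the convergence estimate for the adaptive gradient method. Its accelerated counterpart, Theorem 2.1, is stated there with a reference to the argument of [3]. The purpose of this note is to give a simpler and complete proof of both.

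The closest proofs are those in [1, 2, 3] and in [4, Theorem 3.1]; unified treatments of exact models are given in [10, 11, 12]. The argument in [1–4] has four stages:

1. Write the optimality condition of the auxiliary problem with a subgradient of the model.
2. Combine it with the subgradient inequality.
3. Transform the result by the three-point identity for the Bregman divergence.
4. Cancel terms against the acceptance test and sum over the iterations.

For a non-smooth model the first stage needs its own justification. It is built into the definition of a solution of the auxiliary problem in [3, 4], and it is an explicit assumption in [12].

We replace the first three stages by one observation: *a concave function that touches the prox-function from below lies under the tangent plane at the point of contact.* This takes one line to prove. The acceptance test of either method is then just a lower bound for the optimal value of the auxiliary problem. No subgradients, subdifferential calculus or three-point identity are used, and no outside result is invoked.

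The inequality obtained in this way is the classical one of G. Chen and M. Teboulle [9], see also [10]. The passage to a difference quotient is a classical device too [13, Chapter II], and the final summation is the usual one. What we offer in Sections 1 and 2 is a shorter route to known estimates.

The note has three sections and a conclusion.

Section 1 proves the main theorem, including the bound on the number of auxiliary problems. The printed statement in [1] has a shifted product index. We correct it and show by an example that the correction is necessary.

Section 2 derives the estimate for the fast gradient method from the same lemma.

Section 3 treats non-smooth problems. For these, [1] adds a second inner loop, which is analysed by a case distinction and costs a logarithmic factor. We show that a suitable choice of the initial parameters makes this loop unnecessary.

In what follows $Q\subset\mathbb R^n$ is closed and convex, $\|\cdot\|$ is any norm, and the prox-function $d$ is convex and differentiable on $Q$. Its tangent plane at $x$ and its Bregman divergence are
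$$
T_x(z)=d(x)+\langle\nabla d(x),z-x\rangle,\qquad V(z,x)=d(z)-T_x(z)\geqslant0 .
$$
The function $f:Q\to\mathbb R$ has minimal value $f^*$ and set of minimizers $X_*$. We write $x_*(x)$ for the minimizer nearest to $x$ and put
$$
D(x)=V(x_*(x),x)=\min_{z\in X_*}V(z,x).
$$
As in [1], this minimum and the minima in the algorithms are assumed to be attained.

## 1. The $(\delta,\Delta,L,\mu)$-model and the convergence estimate for the adaptive gradient method

We recall the model and the method of [1]. In this section $f$ need not be convex and $d$ need not be strongly convex.

**Definition 1.1.** Let $L>0$ and $\delta,\Delta,\mu\geqslant0$. Let $f-\delta\leqslant f_\delta\leqslant f$, let $\psi(z,x)$ be convex in $z$ with $\psi(x,x)=0$, and put $\ell_x(z)=f_\delta(x)+\psi(z,x)$. These data form a *$(\delta,\Delta,L,\mu)$-model* of $f$ if for all $x,z\in Q$
$$
f(z)\leqslant \ell_x(z)+LV(z,x)+\Delta\|z-x\|+\delta, \tag{1.1}
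$$
$$
\ell_x(x_*(x))+\mu D(x)\leqslant f^*. \tag{1.2}
$$

**Algorithm 1** (adaptive gradient method).

*Input:* $x^0\in Q$, $L_0>2\mu$, $\Delta_0,\delta_0\geqslant0$. For $k=1,\dots,N$:

1. Set $L_k=\max\{\mu,L_{k-1}/2\}$, $\Delta_k=\Delta_{k-1}/2$, $\delta_k=\delta_{k-1}/2$.
2. Find a minimizer $x^k$ of $\ell_{x^{k-1}}+L_kV(\cdot,x^{k-1})$ on $Q$.
3. Accept $x^k$ if
$$
f_\delta(x^k)\leqslant \ell_{x^{k-1}}(x^k)+L_kV(x^k,x^{k-1})+\Delta_k\|x^k-x^{k-1}\|+\delta_k. \tag{1.3}
$$
Otherwise double $L_k,\Delta_k,\delta_k$ and return to step 2.

*Output:* a point $\hat x$ with the least value of $f$ among $x^1,\dots,x^N$.

The following lemma says how far one step raises the tangent plane.

**Lemma 1.1.** *Let $h:Q\to\mathbb R$ be convex, let $u\in Q$, and let $h+V(\cdot,u)$ attain its minimal value $m$ on $Q$ at $v$. Then $T_u+m-h\leqslant T_v$ on $Q$, that is,*
$$
V(z,v)\leqslant V(z,u)+h(z)-m\qquad\forall z\in Q. \tag{1.4}
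$$

*Proof.* The function $c=T_u+m-h$ is concave, and the hypothesis says that $c\leqslant d$ with equality at $v$. Hence, for $z_t=v+t(z-v)$ and $0<t\leqslant1$,
$$
c(z)\leqslant c(v)+\frac{c(z_t)-c(v)}{t}\leqslant d(v)+\frac{d(z_t)-d(v)}{t}\;\xrightarrow[t\to0]{}\;T_v(z).\qquad\square
$$

**Theorem 1.1.** *Let $f$ have a $(\delta,\Delta,L,\mu)$-model. After $N$ iterations of Algorithm 1 put*
$$
e_k=\delta+\delta_k+\Delta_k\|x^k-x^{k-1}\|,\qquad P_k=\prod_{j=k+1}^{N}\Bigl(1-\frac{\mu}{L_j}\Bigr),\qquad P_N=1 .
$$
*Then, with $x_*=x_*(x^0)$,*
$$
f(\hat x)-f^*\leqslant\Bigl(\sum_{k=1}^N\frac{P_k}{L_k}\Bigr)^{-1}\Bigl(P_0V(x_*,x^0)+\sum_{k=1}^N\frac{P_ke_k}{L_k}\Bigr). \tag{1.5}
$$
*Under the input conditions of* [1],
$$
0<L_0\leqslant2L,\qquad 0<\Delta_0\leqslant2\Delta,\qquad 0<\delta_0\leqslant2\delta, \tag{1.6}
$$
*the number of auxiliary problems solved in these iterations is at most*
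$$
2N+\max\Bigl\{\log_2\frac{2L}{L_0},\ \log_2\frac{2\Delta}{\Delta_0},\ \log_2\frac{2\delta}{\delta_0}\Bigr\}. \tag{1.7}
$$

*Proof.* 1. Apply the lemma with $h=(\ell_{x^{k-1}}-f^*)/L_k$, $u=x^{k-1}$, $v=x^k$ and $z=x_*(x^{k-1})$. Since $f_\delta(x^k)\geqslant f(\hat x)-\delta$, the test (1.3) gives $m\geqslant(f(\hat x)-f^*-e_k)/L_k$. Condition (1.2) gives $h(z)\leqslant-\mu D(x^{k-1})/L_k$. Therefore
$$
D(x^k)\leqslant V(z,x^k)\leqslant\Bigl(1-\frac{\mu}{L_k}\Bigr)D(x^{k-1})-\frac{f(\hat x)-f^*-e_k}{L_k}.
$$
Multiply by $P_k\geqslant0$ and sum over $k$. The terms with $D$ telescope because $P_k(1-\mu/L_k)=P_{k-1}$, and $D(x^N)\geqslant0$ yields (1.5).

2\. We count the trials in the standard way [14, 2]. Let $s$ start at $1$, be halved at the beginning of each iteration, and be doubled at each rejection. At every trial $\Delta_k=s\Delta_0$, $\delta_k=s\delta_0$ and $L_k\geqslant sL_0$. By (1.1), a rejection is possible only if
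$$
s<C:=\max\{L/L_0,\ \Delta/\Delta_0,\ \delta/\delta_0\}.
$$
As $2C\geqslant1$, we always have $s\leqslant2C$; in particular, each iteration terminates. If $S$ problems are solved in all, then $S-N$ trials are rejected, so at the end $s=2^{S-2N}$. This gives (1.7). $\square$

**Remark 1.1.** The nearest solution in (1.2) may change from one iterate to the next. The definition in [1] permits this, although the proof there keeps $x_*$ fixed; the use of $D$ covers this case. If (1.2) is assumed instead for one fixed solution $x_*$, the same proof applies with $X_*$ replaced by $\{x_*\}$.

**Remark 1.2.** Here $N$ is the number of completed iterations, which is $k+1$ in the estimate of [1, Theorem 1.1] and $k$ in its count of auxiliary problems. In our notation, the two sums in that estimate are printed with $\prod_{j=k}^{N-1}(1-\mu/L_j)$ in place of $P_k$. This is a misprint: the recurrence derived in [1] produces $P_k$. The two versions agree when $\mu=0$ or all $L_k$ are equal. The next example, which is not needed for the proofs, shows that the printed version can fail otherwise.

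**Example 1.1.** Let $Q=\mathbb R$ and $d(x)=x^2/2$. Let $f(x)=x^2/2+x$ for $x\geqslant0$ and $f(x)=3x^2/2$ for $x\leqslant0$. Then $f_\delta=f$ and $\psi(z,x)=f'(x)(z-x)$, with $f'(0):=0$, form a $(\delta,1,3,1)$-model for every $\delta\geqslant0$. Take $N=2$, $x^0=99$, $\Delta_0=1/20$, $L_0=2+\eta$ and $\delta_0=\delta=\eta$. As $\eta\downarrow0$, the trials tend to the following.

| $k$ | $L_k$ | $\Delta_k$ | $x^k$ | left side of (1.3) | right side of (1.3) | outcome |
|---|---|---|---|---|---|---|
| 1 | 1 | 1/40 | −1 | 3/2 | 2 | accepted |
| 2 | 1 | 1/80 | 2 | 4 | −3 + 3/80 | rejected |
| 2 | 2 | 1/40 | 1/2 | 5/8 | −3/4 + 3/80 | rejected |
| 2 | 4 | 1/20 | −1/4 | 3/32 | 3/8 + 3/80 | accepted |

All comparisons are strict, so the outcomes are the same for small $\eta>0$. Since $1-\mu/L_1\to0$, the printed bound tends to $\lim e_2=3/80$. However, $f(\hat x)-f^*\to3/32>3/80$.

## 2. The convergence estimate for the fast gradient method with a $(\delta,\Delta,L)$-model

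For the accelerated method the assumptions of [1] are as follows. The prox-function is $1$-strongly convex, so that $V(z,x)\geqslant\frac12\|z-x\|^2$, and (1.1)–(1.2) are replaced by
$$
\ell_x(z)\leqslant f(z)\leqslant\ell_x(z)+\frac L2\|z-x\|^2+\Delta\|z-x\|+\delta\qquad\forall x,z\in Q. \tag{2.1}
$$
From now on $x_*=x_*(x^0)$ and $V(x_*,x^0)\leqslant R^2$.

**Algorithm 2** (adaptive fast gradient method).

*Input:* $u^0=x^0\in Q$, $A_0=0$, $L_0>0$, $\Delta_0,\delta_0\geqslant0$. For $k=1,\dots,N$:

1. Set $(L_k,\Delta_k,\delta_k)=\frac12(L_{k-1},\Delta_{k-1},\delta_{k-1})$.
2. Find $\alpha_k>0$ such that $A_k:=A_{k-1}+\alpha_k=L_k\alpha_k^2$, and compute
$$
y^k=\frac{A_{k-1}x^{k-1}+\alpha_ku^{k-1}}{A_k},\qquad
u^k\in\operatorname*{arg\,min}_{Q}\bigl\{\alpha_k\ell_{y^k}+V(\cdot,u^{k-1})\bigr\},\qquad
x^k=\frac{A_{k-1}x^{k-1}+\alpha_ku^k}{A_k}.
$$
3. Accept the step if
$$
f_\delta(x^k)\leqslant\ell_{y^k}(x^k)+\frac{L_k}2\|x^k-y^k\|^2+\Delta_k\|x^k-y^k\|+\delta_k. \tag{2.2}
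$$
Otherwise double $L_k,\Delta_k,\delta_k$ and return to step 2.

*Output:* $x^N$.

**Theorem 2.1.** *After $N$ iterations of Algorithm 2, with $e_k=\delta+\delta_k+\Delta_k\|x^k-y^k\|$,*
$$
f(x^N)-f^*\leqslant\frac{R^2}{A_N}+\frac1{A_N}\sum_{k=1}^NA_ke_k. \tag{2.3}
$$
*Under (1.6), the number of auxiliary problems solved is at most (1.7).*

*Proof.* Subtracting a constant from $f$ and $f_\delta$, we may assume $f^*=0$. Let $m_k$ be the optimal value of the problem in step 2. Since $x^k-y^k=\frac{\alpha_k}{A_k}(u^k-u^{k-1})$ and $L_k\alpha_k^2=A_k$, the test (2.2) gives
$$
A_k\bigl(f(x^k)-e_k\bigr)\leqslant A_k\ell_{y^k}(x^k)+\tfrac12\|u^k-u^{k-1}\|^2\leqslant A_{k-1}f(x^{k-1})+m_k .
$$
The second inequality uses the convexity of $\ell_{y^k}$, the bound $\ell_{y^k}\leqslant f$ and the strong convexity of $d$, as in [10, 3]. Since $\ell_{y^k}(x_*)\leqslant0$, Lemma 1.1 gives
$$
m_k\leqslant V(x_*,u^{k-1})-V(x_*,u^k).
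$$
Hence $\sum_k m_k\leqslant R^2$, and summing the first display over $k$ proves (2.3). The trials are counted as in Theorem 1.1, with (2.1) in place of (1.1). $\square$

**Corollary 2.1.** *If $L_k\leqslant M$ for $k=1,\dots,N$, then $A_N\geqslant(N+1)^2/(4M)$. If also $e_k\leqslant e$ for these $k$, then*
$$
f(x^N)-f^*\leqslant\frac{4MR^2}{(N+1)^2}+Ne. \tag{2.4}
$$

*Proof.* We have $\sqrt{A_1}=1/\sqrt{L_1}\geqslant1/\sqrt M$ and, as in [14],
$$
\sqrt{A_k}-\sqrt{A_{k-1}}\geqslant\frac{\alpha_k}{2\sqrt{A_k}}=\frac1{2\sqrt{L_k}}\geqslant\frac1{2\sqrt M}.
$$
Sum over $k=2,\dots,N$, and use $A_k\leqslant A_N$ in (2.3). $\square$

**Remark 2.1.** The proofs of (2.3) and (2.4) use only that every step satisfies (2.2). They do not depend on the rule for choosing $L_k,\Delta_k,\delta_k$.

## 3. Application to non-smooth problems without an additional inner loop

Keep the assumptions of Section 2, with $\delta=0$ and $R>0$. The parameter $\Delta$ now measures the non-smoothness of $f$. As in [5, 6], we exchange it for a constant error. For any $\rho>0$, the inequality $r\leqslant\frac{r^2}{2\rho}+\frac\rho2$ turns (2.1) into
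$$
f(z)\leqslant\ell_x(z)+\frac{L_\rho}2\|z-x\|^2+\frac{\Delta\rho}2,\qquad L_\rho:=L+\frac\Delta\rho. \tag{3.1}
$$
For $\mu=0$ both algorithms keep the ratio $\delta_k/L_k$ constant. It is therefore enough to choose this ratio well at the start.

**Theorem 3.1.** *Take $\mu=0$, $0<L_0\leqslant2L$, $\Delta_0=0$ and $\delta_0=L_0\rho^2/2$. Then $N$ iterations of either algorithm require at most $2N+\log_2(2L_\rho/L_0)$ auxiliary problems, and*
$$
f(\hat x)-f^*\leqslant\frac{3LR^2}{N}+\frac{3\Delta R}{\sqrt N}\qquad\text{for Algorithm 1 with }\rho=RN^{-1/2}, \tag{3.2}
$$
$$
f(x^N)-f^*\leqslant\frac{9LR^2}{N^2}+\frac{9\Delta R}{\sqrt N}\qquad\text{for Algorithm 2 with }\rho=RN^{-3/2}. \tag{3.3}
$$

*Proof.* At every trial $\Delta_k=0$ and $\delta_k=L_k\rho^2/2$. If $L_k\geqslant L_\rho$, then $\delta_k\geqslant\Delta\rho/2$, and the trial is accepted by (3.1). Hence $L_k\leqslant2L_\rho$ throughout. The number $S$ of auxiliary problems satisfies $2^{S-2N}=L_N/L_0$, which gives the count.

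Since $e_k=L_k\rho^2/2\leqslant L_\rho\rho^2$, estimates (1.5) and (2.4) bound the two residuals by
$$
\frac{2L_\rho}{N}\Bigl(R^2+\frac{N\rho^2}2\Bigr)\qquad\text{and}\qquad L_\rho\Bigl(\frac{8R^2}{N^2}+N\rho^2\Bigr)
$$
respectively. It remains to substitute $\rho$. $\square$

Thus Algorithm 2 itself reaches accuracy $\varepsilon$ in
$$
O\Bigl(1+\sqrt{\frac{LR^2}{\varepsilon}}+\frac{\Delta^2R^2}{\varepsilon^2}\Bigr)
$$
iterations. Adaptivity costs a factor of two and an additive logarithm. Rates of this order without a logarithmic factor are known for other methods [15, 6, 16]. The point here is that the methods of [1] attain them with no change to their iterations.

**Remark 3.1.** The explicit counts in [1, Theorems 3.1 and 3.2] are
$$
\Bigl\lceil\frac{4LR^2}{\varepsilon}+\frac{64\Delta^2R^2}{\varepsilon^2}\Bigr\rceil
\qquad\text{and}\qquad
\Bigl\lceil\sqrt{\frac{8LR^2}{\varepsilon}}+\frac{(32+16\sqrt2)\Delta^2R^2}{\varepsilon^2}\Bigr\rceil,
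$$
each multiplied by a logarithmic factor. They concern the methods with the additional loop, which uses $L$ and $\Delta$. We do not analyse that loop, since both counts are met without it and without the logarithmic factors.

Algorithm 1 requests one model per iteration. Since $3\Delta R/\sqrt N\leqslant\varepsilon/4+9\Delta^2R^2/(\varepsilon N)$, estimate (3.2) gives accuracy $\varepsilon$ as soon as
$$
N\geqslant\frac{4LR^2}{\varepsilon}+\frac{12\Delta^2R^2}{\varepsilon^2}.
$$

In Algorithm 2, when $L$ and $\Delta$ are known, fix $(L_k,\Delta_k,\delta_k)=(L_\rho,0,\Delta\rho/2)$ with $\rho=\sqrt8\,RN^{-3/2}$. By (3.1) every step satisfies (2.2), so again one model is requested per iteration. By (2.4) the residual is at most $4LR^2/N^2+\sqrt8\,\Delta R/\sqrt N$. This does not exceed $\varepsilon$ when
$$
N\geqslant\max\Bigl\{\sqrt{\frac{8LR^2}{\varepsilon}},\ \frac{32\Delta^2R^2}{\varepsilon^2}\Bigr\}.
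$$

## Conclusion

Both convergence theorems of [1] follow from one comparison of a concave function with a tangent plane of the prox-function. This comparison bounds the optimal value of each auxiliary problem from above, the acceptance test bounds it from below, and one summation finishes the proof. The hypotheses and constants are those of [1], apart from the index correction in Remark 1.2. For non-smooth problems, the choice of the ratio $\delta_0/L_0$ replaces the additional inner loop and removes the logarithmic factor.

As in the two theorems of [1], the auxiliary problems are solved exactly. The separate results of that paper on variational inequalities and on switching subgradient schemes are not considered here.
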